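# Exact Minimax Risk for Additive Models with Monotone Homogeneous Components and Many Log-Normal Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Homogeneity is usually credited with removing one dimension from a nonparametric regression. We show that for monotone components and log-normal inputs it does much more, and we compute how much. Log output is observed with noise. Output is a sum of positive nondecreasing components, each homogeneous of degree at most $\alpha$ in at most $b$ of the $d$ inputs. The number of components, their degrees and their arguments are unknown. The log inputs are jointly normal, with variances at most $\sigma^2$ and unknown, unrestricted correlations. Put $N_m=\log d\,(\log b)^{m-1}$. For each fixed $m\ge1$, as $b\to\infty$, the minimax integrated squared error tends to exactly $\alpha^2\sigma^2/(m+1)$ when the sample size is $o(N_{m+1})$ and exceeds $N_m$ by a suitable power of $\log\log b$. A sieve least squares estimator attains the limit. We also find, up to powers of $\log\log b$, how many inputs are needed to approximate the regression function. The main tool is an influence inequality for correlated Gaussian variables, proved by an uncrossing argument for tensors.

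## 1 Introduction

How far can the restrictions of economic theory offset the curse of dimensionality? For homogeneity the usual answer comes from dividing by a numeraire, which leaves a function of one variable fewer (Tripathi and Kim, 2003). Because this gain is small when there are many regressors, Härdle, Kim and Tripathi (2000) combined it with additive separability, in the spirit of Stone (1985). Under conditions on the bandwidths, they report the rate $n^{-2/(b+3)}$ for a twice differentiable homogeneous component with $b$ arguments. That quantity does not tend to zero once $b$ is as large as $\log n$.

We study the same two restrictions when the dimensions are large. Let

$$y_i=\log f(X_i)+\varepsilon_i,\qquad f=\sum_\nu f_\nu,\qquad i=1,\dots,n, \tag{1.1}$$

where $y_i$ is log output and $X_i$ is a vector of $d$ inputs. Each $f_\nu$ is positive, depends on at most $b$ inputs, and is homogeneous of degree at most $\alpha$. In place of differentiability we assume that each $f_\nu$ is nondecreasing. This is free disposal for a production function, and it holds automatically for a cost function. The log inputs are jointly normal with variances at most $\sigma^2$ and arbitrary correlations.

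Our main result is the limit of the minimax integrated squared error for $\log f$. For fixed $m\ge1$ and $b\to\infty$, it equals

$$\frac{\alpha^2\sigma^2}{m+1}\qquad\text{when}\qquad \log d\,(\log b)^{m-1}(\log\log b)^{8m^2}\ll n\ll\log d\,(\log b)^{m}. \tag{1.2}$$

To interpret the thresholds, note that an additive polynomial of degree $m$ in $d/b$ blocks of $b$ variables has of the order of $d\,b^{m-1}$ coefficients. In (1.2) the same expression appears with both dimensions replaced by their logarithms. In particular, uniformly consistent estimation is possible whenever $d$ is polynomial in $n$, even without separability.

The closest earlier work concerns Lipschitz functions. For Euclidean Lipschitz functions of $d$ standard normal regressors, Bizeul and Klartag (2025) show that the minimax risk has order $\log d/\log n$ over a wide range of $n\ge d^5$. Risks that fall in steps at integer powers of the dimension are known for kernel methods (Ghorbani, Mei, Misiakiewicz and Montanari, 2021).

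Our regression function is Lipschitz in the maximum norm of the log inputs. Following Kahn, Kalai and Linial (1988) and Friedgut (1998), Austin (2016) proved that such functions of independent variables, Gaussian ones included, are close to functions of boundedly many of them. He asked about non-product measures. Theorem 3 shows that the conclusion fails for correlated Gaussian variables and gives the power of $\log b$ that replaces it. Rivera and Vanneuville (2020) have an influence inequality for correlated Gaussian vectors, with a constant that depends on the covariance matrix. De, Nadimpalli, O'Donnell and Servedio (2024) sparsify Gaussian suprema, with error measured relative to the expected supremum. Eldan (2018) uses the Gaussian width of the set of gradients as a measure of complexity. Biau (2026) estimates monotone functions of bounded total influence on the Boolean cube. These results give neither the thresholds nor the limit in (1.2).

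The difficulty lies in the exponent of $\log b$. Hypercontractivity, the usual tool for influence inequalities, bounds the $l$th Hermite coefficient at the cost of a factor $(\log b)^{(l-1)/2}$. Lemma 4 reduces this to essentially $(\log b)^{1/2}$ for every $l$. Its proof carries over to operator norms of tensors the uncrossing of minimum cuts due to Gomory and Hu (1961) and the pendant pairs of Queyranne (1998). Karam (2023) studies related questions for algebraic ranks.

Section 2 describes the estimator and Section 3 states the theorems. Section 4 returns to the two-component production model, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2 Estimation

### 2.1 Homogeneity as a Bound on Elasticities

If $|\log x_j-\log x_j'|\le c$ for all $j$, then $f_\nu(x)\le f_\nu(e^cx')\le e^{\alpha c}f_\nu(x')$. Hence

$$|\log f(x)-\log f(x')|\le\alpha\max_j|\log x_j-\log x_j'|, \tag{2.1}$$

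and the same holds for each component and each positive combination of components. For differentiable $f$, this is Euler's theorem: the elasticities are nonnegative and sum to at most $\alpha$. The observation is classical (Crandall and Tartar, 1980).

Our lower bounds use a converse, a version of the extension formula of McShane (1934). Let $\mathcal N$ be a finite set of vectors, and let $u$ satisfy $u(x)-u(x')\le\max_{v\in\mathcal N}\langle v,x-x'\rangle$ on a nonempty set $\Omega$. Define

$$\Phi(w)=\sup_{x\in\Omega}\Big\{u(x)+\min_{v\in\mathcal N}\big(w_v-\langle v,x\rangle\big)\Big\},\qquad w\in\mathbb R^{\mathcal N}. \tag{2.2}$$

Then $\Phi\big((\langle v,x\rangle)_v\big)=u(x)$ on $\Omega$. Also, $\Phi$ is nondecreasing and $\Phi(w+c\mathbf 1)=\Phi(w)+c$, so it is finite and 1-Lipschitz in the maximum norm. Thus $\exp\{\alpha\sigma\,\Phi(\sigma^{-1}\log X)\}$ is a positive nondecreasing function of $X$, homogeneous of degree $\alpha$.

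### 2.2 Sieve Procedure

Fix an integer $m\ge1$. For $b\ge16$ put

$$N_m=\log d\,(\log b)^{m-1},\qquad \omega=\log\log b,\qquad r=\lceil\omega^{4m+2}\log b\rceil,\qquad M=\lceil\omega r^{m-1}\rceil .$$

Let $\mathcal P_m$ be the set of functions

$$\sum_{i=1}^M\ \prod_{j=1}^m\ell_{ij}(\log X), \tag{2.3}$$

where each $\ell_{ij}$ is an affine function of at most $r$ log inputs, and at most $M$ inputs occur in the whole expression. Each $\ell_{ij}$ is the logarithm of a Cobb–Douglas index. We take the coefficients rational, which makes $\mathcal P_m$ countable without changing its $L^2$ closure.

Clip the members of $\mathcal P_m$ to the interval $[-\beta,\beta]$, where $\beta=\{n/(N_m\omega^{8m^2})\}^{1/8}$. The estimator $\hat h_m$ is a clipped function $\phi$ that minimizes $n^{-1}\sum_i(y_i-\phi(X_i))^2$ to within $1/n$. It uses no knowledge of the design distribution, the degrees, or the assignment of inputs to components.

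## 3 Asymptotic Theory

The numbers $\alpha,\sigma>0$ are fixed, and $b\le d$. Write $h=\log f$. We assume the following.

**A1.** The pairs $(y_i,X_i)$ are iid and satisfy (1.1), with $E(\varepsilon\mid X)=0$ and $E(\varepsilon^2\mid X)\le1$.

**A2.** The vector $\log X$ is normal, possibly singular, and $\operatorname{Var}(\log X_j)\le\sigma^2$ for all $j$.

**A3.** $f$ is a finite sum of functions $f_\nu:(0,\infty)^d\to(0,\infty)$. Each is nondecreasing, depends on at most $b$ inputs, and is homogeneous of some degree in $[0,\alpha]$.

**A4.** $|Eh(X)|\le1$.

Components may share inputs, and $b=d$ imposes no separability. Condition A4 fixes the unit of output. Define

$$R(n,d,b)=\inf_{\hat h}\ \sup\ E\int(\hat h-h)^2\,dP_X,$$

where the supremum is over all distributions satisfying A1–A4. Limits are taken along arbitrary sequences $(n,d,b)$ with $b\to\infty$.

**Theorem 1.** *Fix $m\ge1$.*

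*(i) If $n/(N_m\omega^{8m^2})\to\infty$, the maximal risk of $\hat h_m$ under A1–A4 is at most $\alpha^2\sigma^2/(m+1)+o(1)$.*

*(ii) If $n/N_m\to0$, then $R(n,d,b)\ge\alpha^2\sigma^2/m-o(1)$. This holds already for one known design, standard normal errors, and a single component of degree $\alpha$ with unknown arguments.*

Part (i) for $m$ and part (ii) for $m+1$ have the same constant, which yields the exact limit.

**Corollary 2.** *(i) If $n/(N_m\omega^{8m^2})\to\infty$ and $n/N_{m+1}\to0$, then*

$$R(n,d,b)\to\frac{\alpha^2\sigma^2}{m+1}.$$

*If $n\to\infty$ and $n/\log d\to0$, the limit is $\alpha^2\sigma^2$.*

*(ii) If $b=d$ and $\log n/\log\log d\to\kappa\in(0,\infty)$, with $\kappa$ not an integer, then $R(n,d,d)\to\alpha^2\sigma^2/\lceil\kappa\rceil$.*

*(iii) $R(n,d,b)\to0$ if and only if $n/N_m\to\infty$ for every $m$.*

The next theorem describes the structure behind these limits. Its first part concerns approximate sparsity, which is normally imposed as an assumption in high-dimensional econometrics (Belloni, Chernozhukov and Hansen, 2014). Let $s(\epsilon,d,b)$ be the least $s$ such that, whenever A2 and A3 hold, some function of $s$ inputs approximates $h$ with mean squared error at most $\epsilon\alpha^2\sigma^2$.

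**Theorem 3.** *(i) Let $m\ge2$ and $1/(m+1)<\epsilon<1/m$. There is $c>0$ such that, for all large $b$ and all $d\ge b$,*

$$c(\log b)^{m-1}\le s(\epsilon,d,b)\le(\log b)^{m-1}(\log\log b)^{4m^2}.$$

*(ii) For a set $S$ of inputs, let $e_S$ be the vector of residuals in the population linear regression of $\log X$ on a constant and $(\log X_j)_{j\in S}$. For every $\eta>0$ there is $C=C(\eta,\alpha,\sigma)$ such that, for $b\ge C$ and under A2 and A3, some $S$ satisfies*

$$|S|\le\log b\,(\log\log b)^C,\qquad\operatorname{Var}E[h(X)\mid e_S]\le\eta .$$

*For small $\eta$, there are models in which every $S$ satisfying the variance bound has at least a constant multiple of $\log b$ elements.*

Part (ii) is a statement about marginal integration. Integrating over about $\log b$ well chosen inputs, with the residuals held fixed, makes the regression function nearly constant. The exponent of $\log b$ is one at every accuracy, although by part (i) far more inputs may be needed to approximate the function itself.

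## 4 Application

Härdle, Kim and Tripathi (2000) divide the inputs into two known blocks, take the degrees as known, and measure output in levels. The following corollary covers these features.

**Corollary 4.** *Assume A1–A4, and let $b\to\infty$.*

*(i) Let $\alpha=1$ and $b<d\le2b$. Restrict the model to*

$$f=f_1(X_1,\dots,X_b)+f_2(X_{b+1},\dots,X_d),$$

*with both components linearly homogeneous. Theorem 1 remains true for this model, with $(\log b)^m$ in place of $N_m$ in its hypotheses.*

*(ii) Replace (1.1) by $y_i=f(X_i)+\varepsilon_i$. If $n/N_m\to\infty$ for every $m$, the minimax integrated squared error for $f$ tends to zero.*

For $m=1$ the sieve (2.3) consists of sparse Cobb–Douglas functions, and for $m=2$ of sparse translog functions. Consider the model in (i), and ignore powers of $\log\log b$. For sample sizes between $\log b$ and $(\log b)^2$, a clipped sparse Cobb–Douglas regression is asymptotically minimax over the whole nonparametric class, with risk $\sigma^2/2$. Between $(\log b)^2$ and $(\log b)^3$ the same is true of the translog, with risk $\sigma^2/3$.

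The upper bounds use monotonicity and homogeneity only through (2.1). They therefore also allow positive non-homogeneous components, such as the contribution of a fixed factor, provided each satisfies (2.1).

## 5 Conclusion

For monotone homogeneous components and log-normal inputs, the minimax risk falls through the values $\alpha^2\sigma^2/m$ at sample sizes near $\log d\,(\log b)^{m-1}$.

Several questions remain. The theorem leaves a window around each threshold whose width is a power of $\log\log b$. It treats fixed $m$, so for $d$ polynomial in $n$ it gives consistency but no rate. The risk is a worst case over covariance matrices, and particular designs can be easier. We have not imposed concavity, and we do not claim that the estimator can be computed efficiently.

## Appendix

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm of a matrix, and $\|\cdot\|_2$ for the $L^2$ norm. Constants $C,c$ may depend on $m,\alpha,\sigma$, on tensor orders and on accuracy parameters, but never on $n$ or on a dimension. A constant with a subscript, such as $C_m$, depends only on that subscript.

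We use Maurey's sampling argument (Pisier, 1981): if a random vector $Z$ has $E|Z|^2\le A^2$, then some average of $J$ values of $Z$ lies within $A/\sqrt J$ of $EZ$.

Under A2 we can write $\log X_j=\mu_j+\sigma\langle a_j,g\rangle$, where $|a_j|\le1$ and $g$ is standard normal in a Euclidean space $\mathcal H$. Given $p$ such vectors, let $\mathcal L$ be the class of functions

$$H(x)=F(\langle a_1,x\rangle,\dots,\langle a_p,x\rangle),$$

where $F$ is smooth, has bounded derivatives of every positive order, and satisfies $\sum_j|\partial_jF|\le1$. By mollification, any $F$ that is 1-Lipschitz in the maximum norm is a uniform limit of such functions. In Lemmas 4–6, $k=\max(3,\log 2p)$.

Put $T_l(H)=E\nabla^lH(g)$. The Hermite expansion of $H$ is $\sum_{l\ge0}I_l(T_l(H))/l!$. Here $I_l$ is the linear map sending $v_1\otimes\dots\otimes v_l$ to the Wick product of the $\langle v_i,g\rangle$, which is a linear combination of the products $\prod_{i\in A}\langle v_i,g\rangle$ over $A\subset\{1,\dots,l\}$.

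The ranges of the $I_l$ are orthogonal, and $\|I_l(T)\|_2^2\le l!\,|T|^2$, with equality for symmetric $T$. For an orthogonal projection $\Pi$ we have $E[I_l(T)\mid\Pi g]=I_l(\Pi^{\otimes l}T)$. For $H\in\mathcal L$,

$$\sum_{l\ge1}\frac{|T_l(H)|^2}{(l-1)!}=E|\nabla H|^2\le1,\qquad\text{hence}\qquad\sum_{l>m}\frac{|T_l(H)|^2}{l!}\le\frac1{m+1}. \tag{A.1}$$

**Lemma 1. (Reduction to Few Components)** *Assume A2 and A3. For every $K\ge1$ there is a positive combination $\tilde f$ of at most $K$ components with $\|\log f-\log\tilde f\|_2^2\le CK^{-1/2}$. Under A4, also $\|f-\tilde f\|_2^2\le CK^{-1/2}$ and $Ef^4+E\tilde f^4\le C$.*

*Proof.* Put $h_\nu=\log f_\nu(X)$ and $U_\nu=\exp(h_\nu-Eh_\nu)$. By (2.1) and Gaussian concentration, $EU_\nu^t\le\exp(t^2\alpha^2\sigma^2/2)$ for all real $t$. Let $A=\sum_\nu e^{Eh_\nu}$ and $\pi_\nu=e^{Eh_\nu}/A$. Then $f=AU$ with $U=\sum_\nu\pi_\nu U_\nu$.

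Draw $K$ indices independently from $\pi$, let $\tilde U$ be the average of the corresponding $U_\nu$, and put $\tilde f=A\tilde U$. Averaging over $X$ and the indices gives $E(U-\tilde U)^2\le C/K$. By convexity, $EU^{-2}+E\tilde U^{-2}\le C$. Since $(\log x)^2\le x-1$ for $x\ge1$,

$$E(\log U-\log\tilde U)^2\le E\big[|U-\tilde U|(U^{-1}+\tilde U^{-1})\big]\le CK^{-1/2}.$$

Fix indices for which the sum of the two squared errors is at most $CK^{-1/2}$. By convexity, the fourth moments of $U$ and $\tilde U$ are bounded. Finally, $\log A\le E\log f$ by Jensen's inequality, so $A\le e$ under A4. ∎

For the next two lemmas, let $I$ be a finite set not containing $0$. Consider tensors in $\mathcal H_0\otimes\bigotimes_{i\in I}\mathcal H_i$, where all factors are finite-dimensional Euclidean spaces. For $B\subset I$ put $\mathcal H_B=\bigotimes_{i\in B}\mathcal H_i$. Let $P_B$ be the matrix obtained from $P$ by using the factors in $B$ as rows and all others as columns, and put $\|P\|_B=\|P_B\|$. We say that $B$ *separates* two indices if it contains exactly one of them.

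**Lemma 2. (Uncrossing)** *Let $R=\sum_a\rho_aW_a\otimes U_a$ be the singular value decomposition of $R_B$, with $W_a\in\mathcal H_B$. For $\tau>0$ let $\mathcal U=\operatorname{span}\{U_a:\rho_a>\tau\}$. If $Q\in\mathcal H_B\otimes\mathcal U$, and $B\setminus B'$ and $B'\setminus B$ are nonempty, then*

$$\|Q\|_{B'}\le\tau^{-1}\|Q\|_{B\setminus B'}\,\|R\|_{B'\setminus B}.$$

*Proof.* Write $Q=\sum'Q_a\otimes U_a$, where the prime restricts the sum to $\rho_a>\tau$. Regard $Q_a$ as a matrix with rows $B\cap B'$ and columns $B\setminus B'$. Regard $U_a$ as a matrix with rows $B'\setminus B$ and its remaining factors as columns. In terms of Kronecker products,

$$Q_{B'}=\sum\nolimits'(\mathrm{Id}\otimes U_a)(Q_a\otimes\mathrm{Id}).$$

This is a block row times a block column, so

$$\|Q\|_{B'}^2\le\Big\|\sum\nolimits'U_aU_a^T\Big\|\ \Big\|\sum\nolimits'Q_a^TQ_a\Big\|.$$

The $U_a$ are orthonormal, so $\sum'Q_a^TQ_a=Q_{B\setminus B'}Q_{B\setminus B'}^T$. The $W_a$ are orthonormal, so

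$$R_{B'\setminus B}R_{B'\setminus B}^T=\sum_a\rho_a^2U_aU_a^T\succeq\tau^2\sum\nolimits'U_aU_a^T .$$

Combining these facts gives the inequality. ∎

**Lemma 3. (Decomposition of a Tensor)** *Let $q=|I|\ge2$ and $0<\lambda\le1$. Suppose that $|P|\le1$ and $\|P\|_{\{i\}}\le\lambda$ for all $i\in I$. Then $P$ is a sum of at most $C_q\log^{q-2}(e/\lambda)$ tensors $Q$ in the same space, each with the following two properties.*

*(a) $|Q|\le1$.*

*(b) There are $s\ne t$ in $I$, depending on $Q$, such that $\|Q\|_B\le C_q\lambda$ for every $B\subset I$ separating $s$ and $t$.*

*Proof.* We use induction on $q$. For $q=2$ take $Q=P$. Let $q\ge3$, put $L=2^{q+3}$, and define

$$w(R)=\max_{\emptyset\ne B\subsetneq I}L^{-|B|}\|R\|_B .$$

*Removing pieces.* We subtract pieces from $P$ in rounds indexed by $\mu=1,\frac12,\frac14,\dots$, for as long as $\mu\ge\lambda$. Round $\mu$ starts from a remainder $R$ with $w(R)\le\mu$, and the first round starts from $P$. A round visits each $B\subsetneq I$ with $|B|\ge2$ once. At $B$, it subtracts from the current remainder $R$ the part $Q$ of the singular value decomposition of $R_B$ with singular values above $\tau=\mu L^{|B|}/4$.

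Both $Q$ and $R-Q$ arise from $R$ by an orthogonal projection. That projection may be taken to act either on the factors in $B$ or on the other factors. So neither tensor has a larger Euclidean norm than $R$. Nor does either have a larger norm $\|\cdot\|_{B'}$ when $B'$ is contained in $B$, contains $B$, or is disjoint from $B$. Every singleton is of this kind, so all pieces and remainders satisfy the hypotheses of the lemma.

For any other $B'$, the sets $B\cap B'$, $B\setminus B'$ and $B'\setminus B$ are nonempty. As long as $w(R)\le2\mu$, Lemma 2 and the bound $\|Q\|_{B\setminus B'}\le\|R\|_{B\setminus B'}$ give

$$\|Q\|_{B'}\le\frac{4(2\mu)^2L^{|B\setminus B'|+|B'\setminus B|}}{\mu L^{|B|}}=16\mu L^{|B'|-2|B\cap B'|}\le16L^{-2}\mu L^{|B'|}.$$

Thus each step raises each weighted norm $L^{-|B'|}\|R\|_{B'}$ by at most $16L^{-2}\mu$. Over a round these increases total at most $2^q\cdot16L^{-2}\mu\le\mu/4$. Hence $w(R)\le2\mu$ does hold throughout the round.

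Immediately after $B$ is visited, its weighted norm is at most $\mu/4$, so it ends the round at most $\mu/2$. Singletons have weighted norm at most $\lambda/L\le\mu/2$. The round therefore ends with $w(R)\le\mu/2$, as the next round requires.

The last remainder has $w(R)\le\lambda$, so it satisfies (b) for any pair. At most $2^q(1+\log_2(1/\lambda))$ pieces have been removed.

*Decomposing a piece.* Let $Q$ be removed from $R$ at the set $B$, so that $2\le|B|<q$ and $Q\in\mathcal H_B\otimes\mathcal U$ in the notation of Lemma 2. Apply the induction hypothesis to $Q$, with $B$ in place of $I$ and $\mathcal U$ in place of $\mathcal H_0$. Let $Q'\in\mathcal H_B\otimes\mathcal U$ be one of the summands, with pair $s,t\in B$.

Suppose $B'\subset I$ separates $s$ and $t$. If $B'\subset B$, the induction hypothesis bounds $\|Q'\|_{B'}$. Otherwise $B'\setminus B$ is a nonempty proper subset of $I$, and $B\setminus B'$ separates $s$ and $t$. Lemma 2 then gives

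$$\|Q'\|_{B'}\le\tau^{-1}\,C_{|B|}\lambda\cdot2\mu L^q\le8L^qC_{|B|}\lambda .$$

So $Q'$ satisfies (a) and (b). Counting the summands completes the induction. ∎

**Lemma 4. (Influence Inequality)** *Let $H\in\mathcal L$, $l\ge2$ and $0<\lambda\le1$. If $P\in\mathcal H^{\otimes l}$ has $|P|\le1$ and $\|P\|_{\{i\}}\le\lambda$ for all $i$, then*

$$|\langle T_l(H),P\rangle|\le C_l\sqrt k\,\lambda\log^{2l}(e/\lambda).$$

*Proof.* Apply Lemma 3 with $\mathcal H_0=\mathbb R$, and let $Q$ be a summand. Since $T_l(H)$ is symmetric, we may assume that the pair of $Q$ is $1,2$. Let $g_2,\dots,g_l$ be independent copies of $g$, and put $\bar g=(g_2+\dots+g_l)/\sqrt{l-1}$. Integration by parts in each $g_i$ gives

$$\langle T_l(H),Q\rangle=(l-1)^{(l-1)/2}\,E\,Q\big(\nabla H(\bar g),g_2,\dots,g_l\big).$$

Let $A=Q(\cdot,\cdot,g_3,\dots,g_l)$, a matrix independent of $g_2$. The gradient of $H$ lies in the convex hull of the $\pm a_j$. Therefore

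$$|\langle T_l(H),Q\rangle|\le C_l\,E\max_j|a_j^TAg_2|\le C_l\sqrt{2k}\;E\|A\|. \tag{A.2}$$

Let $\|\cdot\|_{S_u}$ denote the Schatten norm of even order $u\ge2$. The noncommutative Khintchine inequality (Lust-Piquard, 1986; Pisier, 2003, Section 9.8) states that, for matrices $A_i$ and independent standard normal $\gamma_i$,

$$\Big(E\Big\|\sum_i\gamma_iA_i\Big\|_{S_u}^u\Big)^{1/u}\le C\sqrt u\,\max\big\{\|(A_1,A_2,\dots)\|_{S_u},\ \|(A_1^T,A_2^T,\dots)\|_{S_u}\big\},$$

with an absolute constant $C$. As in Haagerup and Pisier (1993), apply it conditionally to $g_3,\dots,g_l$ in turn. Each application assigns one more factor of $Q$ to the rows or to the columns. Hence

$$E\|A\|\le(2C\sqrt u)^{l-2}\max_{B:\,1\in B,\ 2\notin B}\|Q_B\|_{S_u}.$$

Take $u=2\lceil\log(e/\lambda)\rceil$. For these sets $B$, properties (a) and (b) give $\|Q_B\|_{S_u}\le\|Q\|_B^{1-2/u}|Q|^{2/u}\le C_l\lambda$. Insert this in (A.2) and sum over the at most $C_l\log^{l-2}(e/\lambda)$ summands. ∎

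**Lemma 5. (Choice of Inputs)** *Fix $m\ge1$ and $\eta>0$, and put $\rho=k(\log k)^{4m+1}$. For every $H\in\mathcal L$ there is a set $S$ with $|S|\le C\rho$ such that the projection $\Pi$ onto $\{a_j:j\in S\}^\perp$ satisfies*

$$|\Pi^{\otimes l}T_l(H)|\le\eta,\qquad l=1,\dots,m.$$

*Proof.* Let $\pi_j$ be the expected absolute value of $\partial_jF$ at $(\langle a_i,g\rangle)_i$, and put $\Gamma=\sum_j\pi_ja_ja_j^T$. Then $\sum_j\pi_j\le1$, and the Cauchy–Schwarz inequality gives $E\langle v,\nabla H\rangle^2\le v^T\Gamma v$.

Let $Z$ equal $a_j$ with probability $\pi_j$, and zero otherwise. For $0<\lambda\le1$, the vector $W=(\Gamma+\lambda^2\mathrm{Id})^{-1/2}Z$ satisfies $|W|\le1/\lambda$ and $\|EWW^T\|\le1$. Under these two conditions, Theorem 3.1 of Rudelson and Vershynin (2007) gives, for $J\ge2$ independent copies,

$$E\Big\|J^{-1}\sum_{i\le J}W_iW_i^T-EWW^T\Big\|\le C\lambda^{-1}\sqrt{(\log J)/J},$$

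provided the right side is below one. So for some $J\le C\lambda^{-2}\log(e/\lambda)$ there is a realization in which the norm is at most $1/2$. Let $S$ be the set of sampled indices. If $v$ is orthogonal to the sampled vectors, then $v^T\Gamma v\le\frac12(v^T\Gamma v+\lambda^2|v|^2)$. Thus $\|\partial_vH\|_2\le\lambda|v|$ on the range of $\Pi$.

Contracting $T_l(H)$ with $v$ gives $T_{l-1}(\partial_vH)$, whose norm is at most $\sqrt{(l-1)!}\,\|\partial_vH\|_2$. In particular, $|\Pi T_1(H)|\le\lambda$. For $l\ge2$, this bound and (A.1) show that $P=\Pi^{\otimes l}T_l(H)/\sqrt{(l-1)!}$ satisfies the hypotheses of Lemma 4. Hence

$$|\Pi^{\otimes l}T_l(H)|^2=\langle T_l(H),\Pi^{\otimes l}T_l(H)\rangle\le C_m\sqrt k\,\lambda\log^{2m}(e/\lambda).$$

Take $\lambda=c\,k^{-1/2}(\log k)^{-2m}$ with $c=c(m,\eta)$ small enough. ∎

**Lemma 6. (Polynomial Approximation)** *Fix $m\ge1$ and $\eta>0$, and let $\rho$ be as in Lemma 5. Every $H\in\mathcal L$ is within squared $L^2$ distance $1/(m+1)+\eta$ of a sum of at most $C\rho^{m-1}$ products of $m$ affine functions. Each affine function involves at most $C\rho$ of the variables $\langle a_j,g\rangle$, and at most $C\rho^{m-1}$ of these variables occur altogether.*

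*Proof.* Call a tensor of order $l$ *simple*, with constant $C$, if it is a sum of at most $C\rho^{l-1}$ terms $v_1\otimes\dots\otimes v_l$, each $v_i$ is a linear combination of at most $C\rho$ of the $a_j$, and at most $C\rho^{l-1}$ of the $a_j$ occur altogether.

We claim that, for $1\le l\le m$ and $0<\eta\le1$, every $T_l(H)$ with $H\in\mathcal L$ is within $\eta$ of a simple tensor, with a constant depending only on $m$ and $\eta$. The lemma then follows from (A.1) by substituting these tensors in the Hermite expansion up to degree $m$ and expanding the Wick products.

For $l=1$, the vector $T_1(H)$ lies in the convex hull of the $\pm a_j$. Sampling approximates it by an average of $\lceil\eta^{-2}\rceil$ of them.

Let $l\ge2$ and $T=T_l(H)$. Take $S$ and $\Pi$ from Lemma 5. Put $\Pi'=\mathrm{Id}-\Pi$ and $U=(\Pi'\otimes\mathrm{Id}^{\otimes(l-1)})T$. By telescoping and the symmetry of $T$,

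$$T-\Pi^{\otimes l}T=\operatorname{Sym}\sum_{i=1}^l\big(\mathrm{Id}\otimes\Pi^{\otimes(i-1)}\otimes\mathrm{Id}^{\otimes(l-i)}\big)U, \tag{A.3}$$

where Sym averages over permutations of the factors. The operator applied to $U$ has norm at most $l$. It sends simple tensors to simple tensors with a larger constant, because $\Pi v=v-\Pi'v$ introduces only vectors $a_j$ with $j\in S$. Since $|\Pi^{\otimes l}T|\le\eta$, it remains to approximate $U$.

For $z\in\mathcal H$, the function $H_z(x)=H((x+z)/\sqrt2)$ belongs to $\mathcal L$. Put $\psi(z)=T_{l-1}(H_z)$, which is bounded by (A.1). Integration by parts gives

$$U=2^{l/2}E[\Pi'g\otimes\psi(g)].$$

By induction there are simple tensors $\tilde\psi(z)$ with $|\tilde\psi(z)-\psi(z)|\le\eta$. Using a finite net of the range of $\psi$, we may take $\tilde\psi$ measurable. Bessel's inequality, applied to the orthonormal coordinates of $g$, gives

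$$\big|E[\Pi'g\otimes(\psi-\tilde\psi)(g)]\big|\le\eta .$$

Also $E|\Pi'g\otimes\tilde\psi(g)|^2\le C|S|$. By sampling, $E[\Pi'g\otimes\tilde\psi(g)]$ is within $\eta$ of an average of $J\le C\rho$ tensors $\Pi'z_i\otimes\tilde\psi(z_i)$.

This average has at most $CJ\rho^{l-2}$ terms and uses at most $|S|+CJ\rho^{l-2}$ of the $a_j$, so it is simple. By (A.3), $T$ is within $C_l\eta$ of a simple tensor. Rescaling $\eta$ proves the claim. ∎

**Lemma 7. (Least Squares)** *Suppose that the data are iid, that $u(X)=E(y\mid X)$, and that $Ey^2+Eu(X)^4\le C$. If $n/(N_m\omega^{8m^2})\to\infty$, then uniformly over such distributions,*

$$\big(E\|\hat h_m-u\|_2^2\big)^{1/2}\le\inf_{\phi\in\mathcal P_m}\|\phi-u\|_2+o(1).$$

*Proof.* We first bound the VC dimension $V$ of the subgraphs of $\mathcal P_m$. Expression (2.3) has $q=Mm(r+1)$ coefficients. There are at most $d^M$ ways to list its inputs and at most $M^q$ ways to assign them to the $\ell_{ij}$. Given these choices, its value at any point is a polynomial of degree $m$ in the coefficients.

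By Warren (1968), $v\ge q$ such polynomials have at most $(8emv/q)^q$ sign patterns. Shattering $v\ge q$ points therefore requires $2^v\le d^MM^q(8emv/q)^q$. It follows that

$$V\le C(M\log d+q\log 2M)\le CN_m\omega^{4m^2+2m+2}\le CN_m\omega^{8m^2}.$$

Clipping does not increase this dimension. By Theorem 2.6.7 of van der Vaart and Wellner (1996), the clipped class can be covered by $(C/t)^{CV}$ balls of radius $t\beta$, for $0<t<1$, in $L^2$ of any probability measure.

Now consider the functions $\phi^2-2y\phi$, with $\phi$ clipped. They have envelope $2\beta(\beta+|y|)$, and two of them differ by at most $2(\beta+|y|)|\phi-\phi'|$. After reweighting the measure by $(\beta+|y|)^2$, the same covering bound holds relative to this envelope. The maximal inequality in their Theorem 2.14.1 then bounds the expected largest difference between empirical and population means by $C\beta^2\sqrt{V/n}=o(1)$.

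Since $E(\phi^2-2y\phi)=\|\phi-u\|_2^2-\|u\|_2^2$, the risk of $\hat h_m$ exceeds the infimum over the clipped class by $o(1)$. Finally, clipping is a contraction, and it moves $u$ by at most $C/\beta$ in $L^2$. ∎

For the lower bounds, $k$ and $D$ are positive integers. Let $\mathcal H=(\mathbb R^k)^{m-1}\times\mathbb R^D$, with standard Gaussian measure $\gamma$, and put $N=k^{m-1}D$. Let $G$ be a $k\times\dots\times k\times D$ array of independent standard normal variables, and define

$$\xi_G(x)=N^{-1/2}G(x_1,\dots,x_m),\qquad x=(x_1,\dots,x_m)\in\mathcal H .$$

The map $G\mapsto\sqrt N\,\xi_G$ is a linear isometry into the mean-zero functions in $L^2(\gamma)$.

**Lemma 8. (Least Favorable Functions)** *Fix $m\ge1$ and $0<\delta\le1/2$. There are $c>0$ and $\Lambda\in[1,(1+C_m\delta)\sqrt m]$ with the following property. Let $k\to\infty$ with $k\le cD$. Then for all $G$ in a set of probability tending to one, $\|\xi_G\|_2\le2$ and there exist*

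- *a set $\mathcal N\subset\mathcal H$ of at most $(3/\delta)^{2mk}$ vectors of length at most $1-\delta$, and*
- *a function $\Phi$ of the form (2.2),*

*such that, uniformly over these $G$,*

$$\big\|\Phi\big((\langle v,\cdot\rangle)_{v\in\mathcal N}\big)-\xi_G/\Lambda\big\|_2=o(1).$$

*Proof.* Write $\xi=\xi_G$. Define seminorms on $\mathbb R^D$ and on $\mathcal H$ by

$$[z_m]=D^{-1/2}\sup_{|u_1|=\dots=|u_{m-1}|=1}|G(u_1,\dots,u_{m-1},z_m)|,\qquad\|z\|_G^2=\sum_{i<m}|z_i|^2+[z_m]^2 .$$

*A finite set of directions.* The unit sphere of $\mathbb R^k$ has a $\delta$-net of at most $(3/\delta)^k$ points. By multilinearity, restricting each $u_i$ to this net retains at least $(1-\delta)^{m-1}$ of the supremum. For fixed unit vectors $u=(u_1,\dots,u_{m-1})$, the length of $G(u,\cdot)$ exceeds $(1+\delta)\sqrt D$ with probability at most $e^{-\delta^2D/2}$. If $c$ is small, then with probability tending to one this happens for no $u$ from the net.

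Consider the vectors $(v_1,\dots,v_{m-1},\,tD^{-1/2}G(u,\cdot))$. Here each $u_i$ runs over the net, and $(v_1,\dots,v_{m-1},t)$ runs over a $\delta$-net of the unit sphere of $\mathbb R^{(m-1)k+1}$. Multiply these vectors by $(1-\delta)/(1+\delta)$ and call the resulting set $\mathcal N$. It has the stated size and lengths, and

$$\|z\|_G\le(1+C_m\delta)\max_{v\in\mathcal N}\langle v,z\rangle . \tag{A.4}$$

*A typical set.* Let $\Omega$ be the set of $x$ satisfying

$$|\xi(x)|\le k^{1/4},\qquad[x_m]\le C_m\sqrt k,$$

$$|x_i|\le(1+\delta)\sqrt k\quad\text{and}\quad|\nabla_{x_i}\xi(x)|\le1+\delta\qquad(i<m).$$

Draw $x$ from $\gamma$, independently of $G$. Then $x\in\Omega$ with probability tending to one, for the following reasons. The first condition follows from $E\xi(x)^2=1$. For the second, the array $G(\cdot,\dots,\cdot,x_m)/|x_m|$ has independent standard normal entries, so a union bound over $\frac12$-nets applies. The third is the law of large numbers. For the fourth, given $x$, the $k$ coordinates of $\nabla_{x_i}\xi(x)$ are independent centered normal variables with variance $N^{-1}\prod_{j\ne i}|x_j|^2=(1+o_p(1))/k$.

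By Markov's inequality and the law of large numbers, we may restrict $G$ to a set of probability tending to one on which $\gamma(\Omega)=1-o(1)$ uniformly and $\|\xi\|_2\le2$.

*A Lipschitz bound.* Let $x$ and $x+z$ belong to $\Omega$. If $\|z\|_G\ge2k^{1/4}$, then $|\xi(x+z)-\xi(x)|\le\|z\|_G$. Otherwise expand by multilinearity, using

$$|\xi(w)|\le[w_m]\prod_{i<m}\big(|w_i|/\sqrt k\big).$$

The terms linear in $z$ total at most

$$(1+\delta)\sum_{i<m}|z_i|+(1+\delta)^{m-1}[z_m]\le(1+C_m\delta)\sqrt m\,\|z\|_G .$$

Each term of higher order in $z$ is at most $C_m\|z\|_G^2/\sqrt k\le2C_mk^{-1/4}\|z\|_G$. With (A.4), this shows that for large $k$ and a suitable $\Lambda$ in the stated range,

$$\xi(x)-\xi(x')\le\Lambda\max_{v\in\mathcal N}\langle v,x-x'\rangle,\qquad x,x'\in\Omega .$$

*Extension.* Define $\Phi$ by (2.2) with $u=\xi/\Lambda$, and put $H(x)=\Phi((\langle v,x\rangle)_v)$. This function is 1-Lipschitz and equals $\xi/\Lambda$ on $\Omega$. It is therefore bounded by 4 on a set of measure at least $1/2$, and Gaussian concentration gives $\|H\|_4\le C$. Also $\|\xi\|_4\le C$ by hypercontractivity. Hence $\|H-\xi/\Lambda\|_2\le C\gamma(\Omega^c)^{1/4}=o(1)$. ∎

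**Proof of Theorem 1.**

(i) Fix $\eta>0$. By Lemma 1, (2.1) and mollification, $\|h-\alpha\sigma H\|_2\le\eta$ for some $H\in\mathcal L$ built from $p\le Kb$ inputs, where $K=K(\eta,\alpha,\sigma)$. We have $\log(2Kb)\le2\log b$ for large $b$, and $\omega\to\infty$. So the size bounds $C\rho$ and $C\rho^{m-1}$ of Lemma 6 are eventually at most $r$ and $M$. Hence, uniformly over the model,

$$\inf_{\phi\in\mathcal P_m}\|\phi-h\|_2\le\eta+\alpha\sigma\Big(\frac1{m+1}+\eta\Big)^{1/2}.$$

The moment conditions of Lemma 7 follow from A1, A4 and Gaussian concentration. Apply that lemma and let $\eta\downarrow0$.

(ii) Fix $0<\delta\le1/2$. Put $D=\lfloor c'\log d\rfloor$ and $k=\lfloor c''\log b\rfloor$. Choose $c'$ and then $c''$ so small that Lemma 8 applies and, eventually,

$$(3/\delta)^{\dim\mathcal H}\le d,\qquad k^2(3/\delta)^{2mk}\le b .$$

Then $N$ has the same order as $N_m$.

Let $a_1,\dots,a_d$ list a $\delta$-net of the unit sphere of $\mathcal H$, with repetitions if necessary. Its convex hull contains the ball of radius $1-\delta$. Take the design $\log X_j=\sigma\langle a_j,x\rangle$ with $x\sim\gamma$, and independent standard normal errors. The design does not depend on $G$.

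Call $G$ *good* if it lies in the set given by Lemma 8. For good $G$, sampling shows that each $v\in\mathcal N$ is within $1/k$ of an average $\tilde v$ of $k^2$ of the $a_j$. Let $t_v$ be the corresponding average of log inputs, and put

$$h_G=\alpha\sigma\,\Phi\big((t_v/\sigma)_{v\in\mathcal N}\big).$$

Then $e^{h_G}$ is positive, nondecreasing and homogeneous of degree $\alpha$, and it depends on at most $k^2|\mathcal N|\le b$ inputs. Moreover $t_v/\sigma=\langle\tilde v,x\rangle$, and

$$\Big\|\max_{v\in\mathcal N}|\langle v-\tilde v,\cdot\rangle|\Big\|_2\le Ck^{-1}\sqrt{\log(2|\mathcal N|)}=o(1).$$

With $\theta=\alpha\sigma/\Lambda$, we obtain, uniformly over good $G$,

$$\|h_G-\theta\xi_G\|_2=o(1). \tag{A.5}$$

In particular A4 holds eventually, and $\|h_G\|_2\le C$.

Let $\hat h$ be any estimator, and let $A_G$ be the event $\|\hat h-\theta\xi_G\|_2^2\le(1-\delta)\theta^2$. For fixed data, the arrays $G$ for which $A_G$ occurs lie in a Euclidean ball of squared radius $(1-\delta)N$. Among balls of a given radius, the centered one has the largest Gaussian measure. So these arrays have probability at most

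$$\Pr\{\chi_N^2\le(1-\delta)N\}\le e^{-\delta^2N/4}.$$

Let $\mathbb P_0$ be the law of the data when $y_i=\varepsilon_i$. Good arrays eventually have probability above $1/2$. By Fubini's theorem, some good $G$ therefore satisfies $\mathbb P_0(A_G)\le2e^{-\delta^2N/4}$.

Let $\mathbb P_G$ be the law of the data under $h_G$. Its Kullback–Leibler divergence from $\mathbb P_0$ is $n\|h_G\|_2^2/2\le Cn$. The data processing inequality gives

$$\mathbb P_G(A_G)\le\frac{Cn+\log2}{\delta^2N/4-\log2}\to0 .$$

By (A.5), the risk of $\hat h$ at $h_G$ is at least $(1-\delta)\theta^2-o(1)$, and the $o(1)$ term does not depend on $\hat h$. Now let $\delta\downarrow0$. ∎

**Proof of Corollary 2.** The first limit combines Theorem 1(i) for $m$ with Theorem 1(ii) for $m+1$. For the second, use Theorem 1(ii) with $m=1$, and note that the sample mean has risk at most $\alpha^2\sigma^2+C/n$ by the Gaussian Poincaré inequality. Part (ii) is a special case of part (i).

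For (iii), $N_m\omega^{8m^2}\le N_{m+1}$ eventually, so the condition is sufficient by Theorem 1(i). If it fails for some $m$, then $n/N_{m+1}\to0$ along a subsequence, and Theorem 1(ii) applies. ∎

**Proof of Theorem 3.**

(i) The upper bound follows from Lemmas 1 and 6, as in the proof of Theorem 1(i), because $(4m+1)(m-1)<4m^2$.

For the lower bound, choose $\delta$ so that $\Lambda^{-2}>\epsilon$. Apply Lemma 8 with $k=\lfloor c'\log b\rfloor$ and $D=k^m$, where $c'$ is small enough that $|\mathcal N|\le b$. We may choose a good $G$ that also satisfies $\|\xi_G\|_2=1+o(1)$ and $\|G\|_{\{m\}}\le3\sqrt D$. The latter is the usual bound on the norm of a $D\times k^{m-1}$ Gaussian matrix.

Take as log inputs the variables $\sigma\langle v,x\rangle$ for $v\in\mathcal N$, repeated to make $d$ in all. Put $h=\alpha\sigma\Phi((\langle v,x\rangle)_v)$. Then A2 and A3 hold.

A function of $s$ inputs is a function of $\Pi x$ for some orthogonal projection $\Pi$ of rank at most $s$. Regard $G$ as an element of $\mathcal H^{\otimes m}$, so that $\xi_G=N^{-1/2}I_m(G)$. Then

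$$\|E[\xi_G\mid\Pi x]\|_2^2\le\frac{m!\,|\Pi^{\otimes m}G|^2}{N}\le\frac{m!\,s\,\|G\|_{\{m\}}^2}{N}\le\frac{9\,m!\,s}{k^{m-1}}.$$

So every function of $s$ inputs has squared distance from $h$ at least

$$\alpha^2\sigma^2\Lambda^{-2}\big(1-9\,m!\,s/k^{m-1}\big)-o(1).$$

This exceeds $\epsilon\alpha^2\sigma^2$ unless $s\ge ck^{m-1}$.

(ii) Fix $\eta'>0$ and $m\ge1$. By Lemma 1, approximate $h$ within $\eta'$ by $\alpha\sigma H$, with $H\in\mathcal L$ built from at most $Kb$ inputs. Take $S$ and $\Pi$ from Lemma 5, with accuracy $\eta'$. The residuals are $\sigma\langle a_j,\Pi g\rangle$, so $e_S$ is a function of $\Pi g$. By (A.1),

$$\operatorname{Var}E[H\mid e_S]\le\sum_{l\ge1}\frac{|\Pi^{\otimes l}T_l(H)|^2}{l!}\le2\eta'^2+\frac1{m+1}.$$

Conditional expectation is a contraction in $L^2$, so taking $\eta'$ small and $m$ large proves the first assertion.

For the second, let $k=\lfloor\log b/\log6\rfloor$, and let the $a_j$ list a $\frac12$-net of the unit sphere of $\mathbb R^k$ with at most $b$ points. Formula (2.2), with $\Omega=\mathbb R^k$ and $u(x)=|x|/2$, gives a model with $h=\alpha\sigma|g|/2$. The second Hermite coefficient of $|g|$ is

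$$E\big[|g|(gg^T-\mathrm{Id})\big]=k^{-1}E|g|\cdot\mathrm{Id}.$$

The $a_j$ span $\mathbb R^k$, so $e_S$ determines $\Pi g$, where $\Pi$ has rank at least $k-|S|$. Hence $\operatorname{Var}E[h\mid e_S]\ge c(k-|S|)/k$. For small $\eta$ this forces $|S|\ge k/2$. ∎

**Proof of Corollary 4.**

(i) Here $N_m$ has order $(\log b)^m$, so the upper bound follows from Theorem 1(i). For the lower bound, run the construction of Theorem 1(ii) on the first $b$ inputs and set the remaining inputs equal to $X_1$. Take $f_1=e^{h_G}$ and $f_2=tX_d$. As $t\downarrow0$, $\log(f_1+f_2)\to h_G$ in $L^2$ by dominated convergence. So (A.5) continues to hold for small enough $t$, and the rest of that proof is unchanged.

(ii) Take $\tilde f$ from Lemma 1, and fix $A\ge1$. The function $\min(\tilde f,A)$ is within $CK^{-1/4}+C/A$ of $f$ in $L^2$, where $C$ depends only on $\alpha$ and $\sigma$. By (2.1), it is $A\alpha$-Lipschitz in the maximum norm of at most $Kb$ log inputs. Lemmas 6 and 7 therefore bound the limiting root mean squared error of $\hat h_m$, as an estimator of $f$, by

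$$CK^{-1/4}+C/A+A\alpha\sigma(m+1)^{-1/2}.$$

Let $m\to\infty$, and then $A,K\to\infty$. ∎

## References

[1] Austin, T. (2016). On the failure of concentration for the $\ell_\infty$-ball. *Israel J. Math.* 211, 221–238.

[2] Belloni, A., V. Chernozhukov and C. Hansen (2014). Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.* 81, 608–650.

[3] Biau, G. (2026). Influence as soft sparsity: Estimation of monotone functions on $\{0,1\}^d$. arXiv:2605.19648.

[4] Bizeul, P. and B. Klartag (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

[5] Crandall, M. and L. Tartar (1980). Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78, 385–390.

[6] De, A., S. Nadimpalli, R. O'Donnell and R. Servedio (2024). Sparsifying suprema of Gaussian processes. arXiv:2411.14664.

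[7] Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* 28, 1548–1596.

[8] Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18, 27–35.

[9] Ghorbani, B., S. Mei, T. Misiakiewicz and A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 1029–1054.

[10] Gomory, R. and T. C. Hu (1961). Multi-terminal network flows. *J. SIAM* 9, 551–570.

[11] Haagerup, U. and G. Pisier (1993). Bounded linear operators between $C^*$-algebras. *Duke Math. J.* 71, 889–925.

[12] Härdle, W., W. Kim and G. Tripathi (2000). Nonparametric estimation of additive models with homogeneous components. Working paper, Humboldt-Universität zu Berlin.

[13] Kahn, J., G. Kalai and N. Linial (1988). The influence of variables on Boolean functions. *Proc. 29th FOCS*, 68–80.

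[14] Karam, T. (2023). The interplay between bounded ranks of tensors arising from partitions. arXiv:2310.11356.

[15] Lust-Piquard, F. (1986). Inégalités de Khintchine dans $C_p$ $(1<p<\infty)$. *C. R. Acad. Sci. Paris* 303, 289–292.

[16] McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 837–842.

[17] Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

[18] Pisier, G. (2003). *Introduction to Operator Space Theory*. Cambridge University Press.

[19] Queyranne, M. (1998). Minimizing symmetric submodular functions. *Math. Programming* 82, 3–12.

[20] Rivera, A. and H. Vanneuville (2020). The critical threshold for Bargmann–Fock percolation. *Ann. H. Lebesgue* 3, 169–215.

[21] Rudelson, M. and R. Vershynin (2007). Sampling from large matrices: An approach through geometric functional analysis. *J. ACM* 54(4), Article 21.

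[22] Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13, 689–705.

[23] Tripathi, G. and W. Kim (2003). Nonparametric estimation of homogeneous functions. *Econometric Theory* 19, 640–663.

[24] van der Vaart, A. and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

[25] Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 167–178.
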